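# On the Complexity of Optimizing Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms optimize a statistic of the margin distribution, such as its average, variance or semi-variance. It is natural to hope that richer statistics will give better classifiers, but little is known about how far an efficient algorithm can go in this direction.

We answer this question for linear models. For every continuous loss and every margin distribution $\mu$, we determine the best regularized objective that can be guaranteed in polynomial time when some classifier has margin distribution $\mu$. A semidefinite relaxation whose rounding uses only a mean and a variance for each margin attains this value, and any constant improvement is NP-hard. The result covers multi-class models, networks with a fixed number of neurons and, for randomized classifiers, all Lipschitz statistics. As consequences, the optimal guarantee for classification error is exactly $\frac12\min_s E_{t\sim\mu}(1-st)_+$, and a nontrivial margin loss can be minimized to arbitrary accuracy only if it is convex, unless P = NP.

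## 1 Introduction

Support vector machines maximize the smallest margin [Cortes and Vapnik, 1995], whereas the theory of boosting points to the whole margin distribution [Schapire et al., 1998; Gao and Zhou, 2013]. The statistical side of margin theory is by now well developed, and Larsen and Schalburg [2025] gave tight margin bounds for halfspaces.

On the algorithmic side, Zhang and Zhou [2014] optimized the average margin together with the margin variance. Qian et al. [2022] replaced variance by semi-variance and asked for more effective statistics of the margin distribution. Non-convex margin losses have also been proposed [Mason et al., 2000; Collobert et al., 2006], and are minimized by local search. This raises a basic question. *If some classifier has a given margin distribution, how good a classifier can be found efficiently?*

Answers are known in special cases. It is NP-hard to find a halfspace with error $1/2-\epsilon$ even when one with error $\epsilon$ exists [Guruswami and Raghavendra, 2009; Feldman et al., 2009; 2012]. These theorems do not give a threshold for a prescribed margin distribution. Ben-David et al. [2012] showed that the hinge loss is essentially the best convex surrogate, and Daniely et al. [2014] proved lower bounds for kernel methods. Both results concern restricted families of algorithms. Tight NP-hardness is known for several norm optimization problems [Guruswami et al., 2012; Briët et al., 2015].

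The model for a general answer is the theorem of Raghavendra [2008]: under the Unique Games Conjecture, one semidefinite program is optimal for every constraint satisfaction problem. That theorem needs finite domains and bounded arity, and linear models have neither. We prove an analogue for linear models, with hardness derived from the standard Label Cover problem. Our contributions are as follows:

- We give a formula for the optimal polynomial-time guarantee, for every continuous loss and every margin distribution. We also obtain the exact approximation curve of regularized empirical risk minimization for every continuous piecewise polynomial loss.
- We present mean-variance rounding (MVR), which attains the guarantee without knowing the margin distribution.
- We find the optimal guarantee for classification error in closed form, and we classify the margin losses that can be minimized efficiently.

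Section 2 fixes notation and Section 3 states the general results. Section 4 describes MVR, Section 5 studies two concrete cases, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

Let $S_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be a sample with $x_i\in\mathbb Q^d$ and labels in a finite set $\mathcal Y$. For $\mathcal Y=\{+1,-1\}$, the margin distribution of $w\in\mathbb R^d$ is the empirical distribution of $y_i\langle w,x_i\rangle$. The usual objective is

$$\frac1n\sum_{i=1}^n\ell(y_i\langle w,x_i\rangle)+\lambda\|w\|^2.\tag{1}$$

We study the more general objective

$$F(W,c)=\frac1n\sum_{i=1}^n\ell(W^\top x_i,y_i,c)+\lambda\|W\|^2,\qquad W\in\mathbb R^{d\times q},\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. The parameter $c$ ranges over a fixed compact box, and may hold bias terms or the upper layers of a network. Eqn. (1) is the case of one output and one label, after replacing $x_i$ by $y_ix_i$. Throughout, a *loss* is nonnegative, continuous, of at most polynomial growth, and computable to any precision in polynomial time.

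A *reference* is a matrix $U\in\mathbb R^{d\times r}$ with $\|U\|\le\Lambda$ and $U^\top x_i\in[-M,M]^r$ for all $i$. Its *margin distribution* $\mu_U$ is the empirical distribution of $(U^\top x_i,y_i)$. A distribution is *rational* if it has finitely many atoms, with rational positions and masses.

The loss, the label set, the integers $q,r$, the positive rationals $\lambda,\Lambda,M$ and the accuracy $\epsilon$ are constants. The dimension, the sample size and the norms $\|x_i\|$ may grow. We write $(a)_+=\max(a,0)$, $[N]=\{1,\dots,N\}$ and $\ell_0=\max_{y,c}\ell(0,y,c)$.

## 3 Theoretical Analysis

Our formula is the value of a game. The first player chooses how much of the margin distribution to reveal.

**Definition 1.** A *splitting* $\mathcal S$ consists of jointly distributed variables $(\omega,t,y)$ and positive semidefinite $r\times r$ matrices $P,Q$. Here $t\in\mathbb R^r$ is bounded, and the label $y$ is a function of $\omega$. We write
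$$\theta_\omega=E[t\mid\omega],\qquad \Sigma_\omega=\operatorname{Cov}(t\mid\omega).$$

Intuitively, $\omega$ is what an algorithm can discover about an example. The matrices $P$ and $Q$ divide the regularization cost of the reference into a visible part and a hidden part. The second player may rescale the conditional means and add Gaussian noise shaped by the conditional covariances.

**Definition 2.** A *rule* is a tuple $\mathcal R=(A,B_1,\dots,B_K,c)$ with $A,B_k\in\mathbb R^{r\times q}$. Its output $Z$ and its penalty are
$$Z\mid\omega\ \sim\ \mathcal N\Big(A^\top\theta_\omega,\ \sum_kB_k^\top\Sigma_\omega B_k\Big),\qquad \operatorname{pen}(\mathcal R)=\operatorname{tr}A^\top PA+\sum_k\operatorname{tr}B_k^\top QB_k.$$
The value of a splitting and the *threshold* of a distribution $\mu$ are
$$\operatorname{val}(\mathcal S)=\inf_{\mathcal R}\big\{E\,\ell(Z,y,c)+\operatorname{pen}(\mathcal R)\big\},$$
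$$T(\mu)=\sup\big\{\operatorname{val}(\mathcal S):\ (t,y)\sim\mu,\ \operatorname{tr}(P+Q)\le\lambda\Lambda^2\big\}.$$

Put $|\mathcal R|^2=\|A\|^2+\sum_k\|B_k\|^2$. All these quantities depend on the $B_k$ only through $\sum_k\operatorname{vec}(B_k)\operatorname{vec}(B_k)^\top$, so $K=rq$ suffices.

For Eqn. (1), write $\beta=\lambda\Lambda^2$ and $\sigma_\omega^2=\Sigma_\omega$, and let $g$ be a standard normal variable. The threshold becomes

$$T(\mu)=\sup_{\omega,\ \rho\in[0,1]}\ \inf_{A,B\in\mathbb R}\Big\{E\,\ell(A\theta_\omega+B\sigma_\omega g)+\beta\big(\rho A^2+(1-\rho)B^2\big)\Big\}.\tag{3}$$

Our main result identifies $T(\mu)$ as the limit of efficient optimization.

**Theorem 1.** *The following hold for every loss and every $\epsilon>0$.*

*(i) A randomized polynomial-time algorithm, given only the sample, returns $(W,c)$ such that $E\,F(W,c)\le T(\mu_U)+\epsilon$ for every reference $U$.*

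*(ii) For every rational $\mu$ on $[-M,M]^r\times\mathcal Y$, there is a polynomial-time map from Boolean formulas to samples with these properties. If the formula is satisfiable, some reference has $\mu_U=\mu$. Otherwise, $F(W,c)\ge T(\mu)-\epsilon$ for all $(W,c)$.*

Thus, unless NP = RP, no efficient algorithm improves on $T(\mu)$ by a constant, even if it is designed for one particular $\mu$.

Two examples illustrate Eqn. (3).

- If $\ell$ is convex, then $T(\mu)=\min_A\{E_\mu\ell(At)+\beta A^2\}$. Jensen's inequality with $B=0$ gives one direction, and the choice $\omega=t$, $\rho=1$ gives the other. Nothing is lost to computation.
- If $\ell(u)=(|u|-1)^2$ and $\mu$ is uniform on $\{\pm1\}$, then $T(\mu)=1-\frac{2}{\pi(1+\beta)}$. The lower bound uses constant $\omega$ and $\rho=0$. The upper bound uses $A=B$ and the inequality $E|\theta+\sigma g|\ge\sqrt{2/\pi}$ for $\theta^2+\sigma^2=1$. This recovers the constant $2/\pi$ of Nesterov [1998] and Briët et al. [2015], and shows that the variance term is needed.

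Theorem 1 is proved in Appendix A. For part (ii), we hide the margin among many conditionally independent copies of itself. Linear constraints ensure that isolating one copy amounts to solving Label Cover. Any other classifier mixes many copies, and the central limit theorem then erases everything except conditional means and covariances.

This use of linear constraints and normal approximation comes from Guruswami et al. [2012] and Briët et al. [2015]. Several halfspaces were treated simultaneously by Khot and Saket [2011]. Our additions are the construction for an arbitrary splitting, the matching algorithm, and a rank argument that controls all outputs at all scales.

For piecewise polynomial losses, the bounds $M$ and $\Lambda$ can be removed. Take $r=q$ with no parameter $c$, and define
$$C(z)=\sup\big\{\operatorname{val}(\mathcal S):\ (\omega,t,y)\text{ finitely supported},\ E\,\ell(t,y)+\operatorname{tr}(P+Q)<z\big\}.$$

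**Theorem 2.** *Suppose that the loss is polynomial on each of finitely many pieces defined by polynomial inequalities, with all coefficients rational. For every $\epsilon>0$, a randomized polynomial-time algorithm returns $W$ with*
$$E\,F(W)\le C(\min F+\epsilon)+\epsilon.$$
*Whenever $z<C(z)-\epsilon$, it is NP-hard to distinguish $\min F<z$ from $\min F\ge C(z)-\epsilon$.*

We next consider statistics that are not averages. For distributions on $\mathbb R^q\times\mathcal Y$, let $d_{\rm BL}(\nu,\nu')$ be the supremum of $|E_\nu f-E_{\nu'}f|$ over functions with $|f|\le1$ that are 1-Lipschitz in the first argument. Let $\Phi\ge0$ be any efficiently computable statistic that is Lipschitz for $d_{\rm BL}$. Examples include the variance and the semi-variance of margins clipped to $[-1,1]$.

A *randomized classifier* is a list $W_1,\dots,W_m$, from which one member is drawn uniformly for each prediction. Its margin distribution $\nu$ is the average of those of its members. Its objective is $\Phi(\nu)+\frac\lambda m\sum_j\|W_j\|^2$.

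**Theorem 3.** *Theorem 1 holds for this objective, provided that $\operatorname{val}(\mathcal S)$ is defined as the infimum of $\Phi(\operatorname{law}(Z,y))+E\operatorname{pen}(\mathcal R)$ over random rules independent of $\omega$.*

Theorems 2 and 3 are proved in Appendices B and C.

## 4 The MVR Approach

### 4.1 Linear Functions

Write $u=\operatorname{vec}(U)$ and $X_i=I_r\otimes x_i$, so that $U^\top x_i=X_i^\top u$. Fix small constants $\eta,\delta>0$. Let $\Gamma$ be a finite rational grid in $[-M,M]^r$. We take it so fine that rounding to $\Gamma$ changes each coordinate, and each product of two coordinates, by at most $\delta$.

#### Relaxation of the Margin Distribution

We replace $u$ by a mean $\bar u$ and a second-moment matrix $H$. We replace the margin of example $i$ by a distribution $p_i$ on $\Gamma$. Let $\bar p$ be the law of $(t',y_i)$ when $i$ is uniform and $t'\sim p_i$. For a guess $\nu$ of the margin distribution, we require

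$$\begin{gathered}H\succeq\bar u\bar u^\top,\qquad \operatorname{tr}H\le\Lambda^2+\delta,\qquad\|\bar p-\nu\|_1\le2\delta,\\ \|X_i^\top\bar u-E_{p_i}t'\|_\infty\le2\delta,\qquad\|X_i^\top HX_i-E_{p_i}t't'^\top\|_\infty\le2\delta\quad(i\in[n]),\end{gathered}\tag{4}$$

where $\|\cdot\|_\infty$ is entrywise. This is a semidefinite program of polynomial size.

#### Rounding by Mean and Variance

Let $\bar U$ be the matrix form of $\bar u$. Draw independent matrices $G_1,\dots,G_{rq}$ with $\operatorname{vec}(G_k)\sim\mathcal N(0,H-\bar u\bar u^\top)$. Each rule gives the candidate

$$W=\bar UA+\sum_kG_kB_k.\tag{5}$$

**Algorithm 1: The MVR Approach**

**Input:** sample $S_n$ and constants $\eta,\delta$.

1. Start a list of candidates with $W=0$ and any $c$.
2. For each $\nu$ in a $\delta$-net, in $\ell_1$, of distributions on $\Gamma\times\mathcal Y$, search for a solution of Eqn. (4).
3. For each solution found and each rule in a $\delta$-net of $\{|\mathcal R|^2\le\ell_0/\eta\}$, add $(W,c)$ from Eqn. (5) to the list.
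4. Return the candidate with the smallest objective.

Both nets have constant size. The Gaussian samples and the objective values are computed to polynomially many bits. By continuity and polynomial growth of the loss, this changes the expected objective by an arbitrarily small amount.

### 4.2 Kernelization

Projecting onto the span of the mapped instances preserves all margins and does not increase the norm. We may therefore factor the Gram matrix as $(\langle\tilde x_i,\tilde x_j\rangle)_{i,j}$ and run Algorithm 1 on the vectors $\tilde x_i$. Theorem 1(i) then holds for references in the kernel space. Part (ii) shows that no better guarantee holds for all kernels.

## 5 Case Study

We first consider classification error. For a distribution $\mu$ of binary margins, define
$$e(\mu)=\frac12\min_{s\in\mathbb R}E_{t\sim\mu}(1-st)_+.$$

**Theorem 4.** *Let $\mu$ be rational, and consider samples on which some $w$ has margin distribution $\mu$. A halfspace with training error at most $e(\mu)$ can be found in polynomial time. For all constants $q$ and $\epsilon>0$, it is NP-hard to find a Boolean function of $q$ halfspaces with training error at most $e(\mu)-\epsilon$. Halfspaces may have bias terms.*

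The optimal algorithm minimizes the hinge loss and then tunes the bias. Hence, unless P = NP, no efficiently optimizable statistic gives linear classifiers a better worst-case error guarantee at any margin distribution.

For example, suppose that a fraction $p$ of the margins equal $-b$ and the rest equal $1$, where $1\le b\le(1-p)/p$. The optimal guarantee is $p(1+b)/2$. The endpoint $b=(1-p)/p$ gives the classical hardness of agnostic learning.

We can also compare with the leading term $\mathrm{SV}/\theta^2$ in the bound of Qian et al. [2022], where $\theta>0$ is the average margin and $\mathrm{SV}=E(\theta-t)_+^2$. Since $(1-2a)_+\le(1-a)_+^2$, taking $s=2/\theta$ gives $e(\mu)\le\mathrm{SV}/(2\theta^2)$.

Our second case identifies the losses for which nothing is lost to computation.

**Theorem 5.** *Fix a loss $\ell:\mathbb R\to[0,\infty)$ and $\lambda>0$. If $\ell$ is convex or attains its minimum at $0$, then Eqn. (1) can be minimized to any additive accuracy in polynomial time. Otherwise, there is $\epsilon>0$ such that approximating its minimum within $\epsilon$ is NP-hard.*

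The proofs are in Appendices D and E.

## 6 Conclusion

We have determined how well the margin distribution of a linear model can be optimized in polynomial time. For every loss, the answer is governed by conditional means and variances of the margins. For classification error, it reduces to the hinge loss.

These are worst-case results for a fixed feature space, and they do not restrict a learner that passes to richer features. Two cases remain open for a single deterministic classifier: general statistics $\Phi$, and a hard norm constraint in place of the penalty.

# Supplementary Material (Appendix)

## A Proof of Theorem 1

We need four lemmas.

**Lemma 1.** *(a) We have $\operatorname{val}\le\ell_0$. The value is nondecreasing in $P$ and $Q$, and multiplying both by $\kappa\ge1$ multiplies it by at most $\kappa$.*

*(b) If $P,Q\succeq\eta I$, every rule with $|\mathcal R|^2>\ell_0/\eta$ has penalty above $\ell_0$.*

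*(c) The conditional expected loss $E[\ell(Z,y,c)\mid\omega]$ is uniformly continuous in $(\theta_\omega,\Sigma_\omega,\mathcal R)$ on bounded sets. When $P,Q\succ0$ and $t$ stays uniformly bounded, the value is jointly continuous in $(P,Q)$ and, for weak convergence, in the law of $(\theta_\omega,\Sigma_\omega,y)$.*

*Proof.* The zero rule and $\ell\ge0$ give (a). Part (b) follows from $\operatorname{pen}(\mathcal R)\ge\eta|\mathcal R|^2$.

For (c), write $Z=A^\top\theta_\omega+\sum_kB_k^\top\Sigma_\omega^{1/2}g_k$ with independent standard Gaussian vectors $g_k$, and apply dominated convergence. By (b), the value is locally a minimum over a fixed compact set of rules. The costs converge uniformly on that set. ∎

The next lemma is the source of hardness. For $f\in\mathbb R^{\mathcal V\times[N]}$, write $f_v\in\mathbb R^N$ for its block at $v$.

**Lemma 2.** *For every integer $h\ge1$ and all $\tau,\epsilon\in(0,1)$, there are a constant $N$ and a polynomial-time map from formulas to rational subspaces $\mathcal L\subseteq\mathbb R^{\mathcal V\times[N]}$ such that:*

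- *If the formula is satisfiable, $\mathcal L$ contains a vector all of whose blocks are standard basis vectors.*
- *Otherwise, let $\mathcal E\subseteq\mathcal L$ be any subspace of dimension at most $h$. Then all but an $\epsilon$ fraction of $v\in\mathcal V$ satisfy*
$$\|f_v\|_\infty\le\tau\|f_v\|_2\quad\text{for every }f\in\mathcal E.\tag{6}$$

*Proof.* A Label Cover instance is a left-regular bipartite graph with a map $\pi_{vu}:[N_0]\to[N_0]$ on each edge $(v,u)$. A labeling satisfies the edge if $\pi_{vu}$ sends the label of the left vertex $v$ to that of $u$. For every $\zeta>0$ there are a constant $N_0$ and a polynomial-time reduction with the following property [Arora et al., 1998; Raz, 1998]. Satisfiable formulas give instances in which all edges can be satisfied. Other formulas give instances in which at most a $\zeta$ fraction can be satisfied.

Set $\alpha=\tau/(4h)$ and choose $\zeta<\epsilon\alpha^2/(2h(h+1))$. This fixes $N_0$. Then choose an integer $J\ge(N_0/\alpha)^4$.

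*Construction.* We smooth the instance as in Khot [2002]. Let $\mathcal V$ consist of the $J$-tuples of left vertices, with labels in $[N_0]^J$, so that $N=N_0^J$. To draw an edge, choose uniformly $v\in\mathcal V$, a coordinate $j\in[J]$, and a neighbor $u_0$ of $v_j$. The right endpoint is $u=(j,v_{-j},u_0)$. The new map $\pi_{vu}$ applies $\pi_{v_ju_0}$ in coordinate $j$ and leaves the other coordinates unchanged.

Every fiber of $\pi_{vu}$ has size at most $N_0$. For fixed $v$, two distinct labels have the same image with probability at most $1/J$. A satisfying labeling extends coordinatewise. Conversely, conditioning on $(j,v_{-j})$ and reading coordinate $j$ gives a labeling of the original instance, so the bound $\zeta$ is preserved.

Let $\mathcal L$ consist of those $f$ for which, at every right vertex $u$, the vector
$$f_u(b)=\sum_{a:\ \pi_{vu}(a)=b}f_v(a)$$
is the same for all neighbors $v$. The indicator of a satisfying labeling lies in $\mathcal L$.

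*Soundness.* Suppose that Eqn. (6) fails for more than an $\epsilon$ fraction of the vertices, and call these vertices bad. For each bad $v$, choose $f^v\in\mathcal E$ and a label $a_v$ with $\|f^v_v\|_2=1$ and $f^v_v(a_v)>\tau$. As in Briët et al. [2015], we use a short list and a long list:
$$D_v=\{a:|f_v^v(a)|\ge\alpha\},\qquad D'_v=\{a:|f_v^v(a)|\ge\alpha/N_0\}.$$
Then $a_v\in D_v$, $|D_v|\le\alpha^{-2}$ and $|D'_v|\le(N_0/\alpha)^2$.

Call an edge $(v,u)$ *clean* if $v$ is bad and $\pi_{vu}$ is injective on $D'_v$. By a union bound over pairs in $D_v'$ and the choice of $J$, a random edge is clean with probability at least $\epsilon/2$. On a clean edge, each fiber contains at most one member of $D'_v$. Its other members contribute at most $\alpha$ in total absolute value. Hence
$$f^v_u(\pi_{vu}(a_v))>\tau-\alpha,\qquad |f^v_u(b)|\le2\alpha\quad\text{for }b\notin\pi_{vu}(D_v).\tag{7}$$

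Take any $h+1$ clean edges $(v_0,u),\dots,(v_h,u)$, with repetitions allowed, and put $b_k=\pi_{v_ku}(a_{v_k})$. The matrix $(f_u^{v_j}(b_k))_{j,k}$ is singular, because $\dim\mathcal E\le h$. If $b_k\notin\pi_{v_ju}(D_{v_j})$ for all $j\ne k$, then Eqn. (7) and $2h\alpha<\tau-\alpha$ would make it strictly diagonally dominant, and thus invertible. So $b_k\in\pi_{v_ju}(D_{v_j})$ for some $j\ne k$.

Apply this to independent random clean edges at $u$. By symmetry, two such edges $(v,u)$ and $(v',u)$ satisfy $\pi_{v'u}(a_{v'})\in\pi_{vu}(D_v)$ with probability at least $1/(h(h+1))$.

Now label each bad $v$ by a uniform member of $D_v$. Label each $u$ that has a clean edge by $\pi_{v'u}(a_{v'})$, for a random clean edge $(v',u)$. The expected fraction of satisfied edges is at least
$$\frac\epsilon2\cdot\frac{\alpha^2}{h(h+1)}>\zeta.$$
The formula must therefore be satisfiable. ∎

Call a splitting *regular* if the law of $(\omega,t,y)$ is rational and $P,Q$ are rational and positive definite.

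**Lemma 3.** *Fix a regular splitting with $(t,y)\sim\mu$, and let $\epsilon>0$. There is a polynomial-time map from formulas to samples, divided into equal blocks $(S_v)_{v\in\mathcal V}$, such that:*

- *If the formula is satisfiable, some $U$ has $\mu_U=\mu$ and $\lambda\|U\|^2=\operatorname{tr}(P+Q)$.*
- *Otherwise, for every $W\in\mathbb R^{d\times q}$ there are rules $\mathcal R_v$, with outputs $Z_v$, such that $\lambda\|W\|^2\ge E_v\operatorname{pen}(\mathcal R_v)$. Moreover, all but an $\epsilon$ fraction of the blocks satisfy*
$$\Big|\Pr_{S_v}[W^\top x\in\mathcal C,\ y=y_0]-\Pr[Z_v\in\mathcal C,\ y=y_0]\Big|\le\epsilon\tag{8}$$
*for all convex Borel sets $\mathcal C$ and all labels $y_0$.*

*Proof.* Apply Lemma 2 with $h=rq$ and a small $\tau$ chosen below. An element $w\in\mathcal L^r$ is a family of vectors $w_{v,a}\in\mathbb R^r$. Define the positive definite form
$$\Omega(w)=E_v\Big[\Big(\sum_aw_{v,a}\Big)^{\!\top}P\Big(\sum_aw_{v,a}\Big)+\sum_aw_{v,a}^\top Qw_{v,a}\Big].$$

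We can compute in polynomial time a rational injective linear map $\Psi:\mathcal L^r\to\mathbb R^d$ with $\Omega(w)=\lambda\|\Psi w\|^2$. To do so, diagonalize $\Omega/\lambda$ over $\mathbb Q$. Then write each coefficient $a/b=ab/b^2$ as a sum of rational squares, using the binary expansion of $ab$.

*The sample.* To generate an example in block $v$, draw $\omega$, which determines the label. Draw $\xi_1,\dots,\xi_N$ independently from the law of $t$ given $\omega$. Let $x$ be the unique vector in the range of $\Psi$ such that
$$\langle\Psi w,x\rangle=\sum_a\langle w_{v,a},\xi_a\rangle\quad\text{for all }w\in\mathcal L^r.$$
This vector is rational. The experiment has a constant number of outcomes, and $S_v$ lists them with multiplicities proportional to their probabilities.

Projecting the columns of $W$ onto the range of $\Psi$ preserves all outputs and does not increase the norm. After this projection, $W$ is described by matrices $W_{v,a}\in\mathbb R^{r\times q}$. Let $\mathcal R_v$ have $A=\sum_aW_{v,a}$ and $B_a=W_{v,a}$. Then $\lambda\|W\|^2=E_v\operatorname{pen}(\mathcal R_v)$, and on block $v$ we have
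$$W^\top x=\sum_aW_{v,a}^\top\xi_a=A^\top\theta_\omega+\sum_aB_a^\top(\xi_a-\theta_\omega).\tag{9}$$

*Satisfiable formulas.* Let $f$ be the vector given by Lemma 2, and take $U_{v,a}=f_v(a)I_r$. On each block, $U^\top x$ is one fixed copy $\xi_a$. Thus $\mu_U=\mu$ and $\lambda\|U\|^2=\operatorname{tr}(P+Q)$.

*Unsatisfiable formulas.* Each of the $rq$ entries of $W_{v,a}$, viewed as a function of $(v,a)$, lies in $\mathcal L$. Let $\mathcal E$ be their span, and fix a vertex $v$ satisfying Eqn. (6).

Choose an orthonormal basis of $\{f_v:f\in\mathcal E\}$, and let $e_a$ be the vector of $a$-th coordinates of the basis elements. Then $\sum_ae_ae_a^\top=I$ and $\sum_a\|e_a\|^2\le h$. Eqn. (6) gives $\|e_a\|\le\tau$. Also, $B_a$ is the image of $e_a$ under a linear map that does not depend on $a$.

Condition on $\omega$. Write $\xi_a-\theta_\omega=L\chi_a$, where the $\chi_a$ are independent, centered and have identity covariance in dimension $\operatorname{rank}\Sigma_\omega$. The vectors $Y_a=e_a\otimes\chi_a$ are independent and centered, and satisfy
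$$\sum_a\operatorname{Cov}(Y_a)=I,\qquad\sum_aE\|Y_a\|^3\le\tau h\,E\|\chi_1\|^3.$$

For such vectors in dimension $k$, the theorem of Bentkus [2005] states that $\sum_aY_a$ and a standard Gaussian vector differ by at most $c_0k^{1/4}\sum_aE\|Y_a\|^3$ on every convex set, where $c_0$ is an absolute constant. Here $k\le hr$, and the case $k=0$ is trivial. Since $\omega$ takes finitely many values, we can choose $\tau$, independently of $N$, so that this error is at most $\epsilon$.

By Eqn. (9), $W^\top x$ is an affine image of $\sum_aY_a$. The same affine image of a standard Gaussian vector has the conditional law of $Z_v$. Preimages of convex sets are convex, so averaging over $\omega$ proves Eqn. (8). ∎

**Lemma 4.** *Fix a regular splitting $\mathcal S$ and $\epsilon>0$. If Lemma 3 is applied with a sufficiently small accuracy $\epsilon'$, every unsatisfiable formula gives $\min F\ge\operatorname{val}(\mathcal S)-\epsilon$.*

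*Proof.* Let $P,Q\succeq\eta I$. Fix $(W,c)$ and give every $\mathcal R_v$ the parameter $c$. Then $F(W,c)\ge E_vF_v$, where $F_v\ge0$ is the average loss on $S_v$ plus $\operatorname{pen}(\mathcal R_v)$. If $|\mathcal R_v|^2>\ell_0/\eta$, then $F_v\ge\operatorname{val}(\mathcal S)$ by Lemma 1.

The remaining rules have uniformly bounded means and covariances. Partition a large cube into small boxes. Let $\ell'(\cdot,y,c)$ equal the infimum of $\ell(\cdot,y,c)$ on each box, and zero outside the cube. By polynomial growth and uniform continuity, a single choice of boxes gives
$$E\,\ell'(Z_v,y,c)\ge E\,\ell(Z_v,y,c)-\epsilon/2$$
for all these rules.

Since $\ell\ge\ell'$, Eqn. (8) gives $F_v\ge\operatorname{val}(\mathcal S)-\epsilon/2-O(\epsilon')$ on all but an $\epsilon'$ fraction of the blocks. The implied constant does not depend on $\epsilon'$. Averaging over $v$ completes the proof. ∎

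**Proof of Theorem 1(ii).** By Lemmas 3 and 4, it suffices to approach the supremum in $T(\mu)$ with regular splittings.

Take any admissible splitting and a small $\gamma>0$. Multiply $P$ and $Q$ by $1-\gamma$, and add $\gamma\lambda\Lambda^2I/(4r)$ to each. They become positive definite, and the trace constraint becomes strict. By Lemma 1(a), the value drops by at most $\gamma\ell_0$.

The conditional law of $t$ given $\omega$ is a point of a finite-dimensional simplex. Replace $\omega$ by the label together with the cell containing this point, in a fine finite partition of the simplex. The joint laws on the resulting finite set that have marginal $\mu$ and respect the labels form a rational polytope. We may therefore move to a nearby rational law with the same marginal, and to nearby rational matrices $P,Q$. By Lemma 1(c), these steps change the value by an arbitrarily small amount. ∎

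**Proof of Theorem 1(i).** Fix a reference $U$. Consider a guess $\nu$ within $\delta$ of the distribution obtained by rounding $\mu_U$ to $\Gamma$. Take $\bar u=u$ and $H=uu^\top$, and let $p_i$ be the point mass at the rounded margin. All the scalar inequalities in Eqn. (4) then hold with slack $\delta$.

Add a tiny multiple of $I$ to $H$, and mix each $p_i$ slightly with the uniform distribution. This gives the center of a feasible ball, relative to the equations $\sum_{t'}p_i(t')=1$, whose radius is $2^{-\mathrm{poly}}$ in the input length. Hence the ellipsoid method finds a feasible point in polynomial time [Grötschel et al., 1988].

For the point found, set
$$\tilde\theta_i=X_i^\top\bar u,\qquad\tilde\Sigma_i=X_i^\top(H-\bar u\bar u^\top)X_i.$$
By Eqn. (4), these are bounded by constants.

Let $\omega$ be uniform on $[n]$, and let $y=y_\omega$ and $t'\sim p_\omega$. The law of $(t',y)$ is within $3\delta$ in $\ell_1$ of the rounded $\mu_U$, and it has the same label marginal. Coupling label by label gives a variable $t$ with $(t,y)\sim\mu_U$ and $E\|t-t'\|=O(\delta)$. Together with Eqn. (4), this yields
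$$E\big[\|\theta_\omega-\tilde\theta_\omega\|+\|\Sigma_\omega-\tilde\Sigma_\omega\|\big]=O(\delta).\tag{10}$$

Complete the splitting $\mathcal S$ with $P=\lambda\bar U^\top\bar U+\eta I$ and $Q=\lambda E[G_1^\top G_1]+\eta I$. Then $\operatorname{tr}(P+Q)\le\lambda\Lambda^2+\lambda\delta+2r\eta$. Lemma 1(a) gives
$$\operatorname{val}(\mathcal S)\le T(\mu_U)+\frac{\ell_0(\lambda\delta+2r\eta)}{\lambda\Lambda^2}.$$

By Lemma 1(b), an optimal rule satisfies $|\mathcal R|^2\le\ell_0/\eta$. Take the nearest rule $\mathcal R$ in the net. Its candidate satisfies
$$W^\top x_i\sim\mathcal N\Big(A^\top\tilde\theta_i,\ \sum_kB_k^\top\tilde\Sigma_iB_k\Big),\qquad\lambda E\|W\|^2\le\operatorname{pen}(\mathcal R).$$

For fixed $\eta$, Eqn. (10) and Lemma 1(c) give $E\,F(W,c)\le\operatorname{val}(\mathcal S)+o(1)$ as $\delta\to0$, uniformly over samples and references. Choose $\eta$ small, and then $\delta$ small. The returned candidate is at least as good as this one. ∎

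## B Proof of Theorem 2

*Hardness.* Take a splitting that nearly attains $C(z)$. Add a small multiple of $I$ to $P$ and $Q$, which does not lower the value. Then perturb the finitely many parameters to rational ones. By Lemma 1(c), the value changes arbitrarily little, and the strict inequality $E\,\ell(t,y)+\operatorname{tr}(P+Q)<z$ is preserved. Lemmas 3 and 4 give the claim.

*Algorithm.* For each label, let
$$\mathcal K_y=\operatorname{conv}\{(t,tt^\top,z):\ t\in\mathbb R^r,\ z\ge\ell(t,y)\}.$$
By Carathéodory's theorem and quantifier elimination, $\mathcal K_y$ is described by a fixed Boolean combination of rational polynomial inequalities. Membership can therefore be tested in polynomial time. Replace Eqn. (4) by the convex program
$$\min\ \frac1n\sum_iz_i+\lambda\operatorname{tr}H\quad\text{subject to}\quad H\succeq\bar u\bar u^\top,\quad(X_i^\top\bar u,\ X_i^\top HX_i,\ z_i)\in\mathcal K_{y_i}.$$

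A minimizer of $F$ gives a feasible point with value $\min F$ and coordinates bounded by $2^{\mathrm{poly}}$. Any mean $\theta$ and covariance $\Sigma\succeq0$ are realized by the uniform law on the $2r$ points $\theta\pm\sqrt r\,s_j$, where $s_j$ are the columns of $\Sigma^{1/2}$. Hence the feasible set contains an explicit ball around $\bar u=0$, $H=I$, with sufficiently large $z_i\le2^{\mathrm{poly}}$.

Intersect the feasible set with a box of side $2^{\mathrm{poly}}$. A linear function can be approximately minimized in polynomial time over a bounded convex set, given a membership test and an interior ball [Grötschel et al., 1988, Section 4.3]. Moving slightly toward the center of the ball, we obtain an exactly feasible point with value below $\min F+\epsilon/2$.

This point defines a finitely supported splitting. Let $\omega$ be uniform on $[n]$, and given $\omega=i$, draw $t$ from a convex combination that witnesses the $i$-th constraint. Define $P,Q$ as in the proof of Theorem 1(i), with $2r\eta<\epsilon/2$. Then $E\,\ell(t,y)+\operatorname{tr}(P+Q)<\min F+\epsilon$, and the conditional moments are exactly $\tilde\theta_i$ and $\tilde\Sigma_i$. Thus some rule with $|\mathcal R|^2\le\ell_0/\eta$ has $E\,F(W)\le C(\min F+\epsilon)$ in Eqn. (5).

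Draw the $G_k$ to polynomially many bits, which is harmless for this bounded rule. Then minimize $F$ over all $(A,B_1,\dots,B_{rq})$. This problem has a constant number of variables, so the $O(n)$ polynomials defining the pieces have polynomially many sign patterns. On each pattern, $F$ is one polynomial of bounded degree.

In fixed dimension, listing these patterns and solving systems of polynomial inequalities take polynomial time [Basu et al., 2006]. Binary search then finds a point within $\epsilon/2$ of the minimum. The expected minimum is at most the expected objective of the rule above, which proves the claim. ∎

## C Proof of Theorem 3

Since $d_{\rm BL}\le2$, the statistic is bounded by some $\Phi_0$. Lemma 1(a) holds with $\Phi_0$ in place of $\ell_0$.

Let $P,Q\succeq\eta I$. A random rule with expected penalty at most $\Phi_0$ satisfies
$$\Pr[|\mathcal R|^2>b]\le\Phi_0/(\eta b).\tag{11}$$
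Replacing it by the zero rule on this event does not raise the penalty, and changes $\Phi$ by $O(1/(\eta b))$. Now discretize the remaining rules and their probabilities. Up to any prescribed error, the value is a minimum over a finite family $\mathcal M$ of random rules, each uniform on a finite list. The family depends only on the error, on $\eta$, and on bounds for $t,P,Q$. In particular, the value is continuous as in Lemma 1(c).

For part (i), run Algorithm 1 with $\mathcal M$ in place of the net of rules. For each member of $\mathcal M$, form a randomized classifier by applying Eqn. (5) $m'$ times to each listed rule, with fresh Gaussians. Its expected margin distribution is the corresponding Gaussian mixture.

These mixtures are uniformly tight. Up to an arbitrarily small expected error, the distance $d_{\rm BL}$ from the mixture is therefore a maximum over a fixed finite set of test functions. Each test average has variance at most $1/m'$, so the expected distance is small for a large constant $m'$. The rest of the proof of Theorem 1(i) is unchanged.

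For part (ii), pass to a regular splitting as before and apply Lemma 3 to an unsatisfiable formula. We need only consider randomized classifiers with objective at most $\Phi_0$. Draw a member and a block uniformly. The associated rule is a random rule whose expected penalty is at most the regularization term.

By Eqn. (11), except with small probability this rule satisfies $|\mathcal R|^2\le b$ and the block satisfies Eqn. (8). For such rules, closeness on boxes implies closeness in $d_{\rm BL}$, by the partition argument of Lemma 4. Choose $b$ large and then the accuracy in Lemma 3 small. Since $d_{\rm BL}$ is jointly convex, the margin distribution of the classifier is arbitrarily close to $\operatorname{law}(Z,y)$. Its objective is thus at least $\operatorname{val}(\mathcal S)-\epsilon$. ∎

## D Proof of Theorem 4

Minimize the empirical hinge loss by linear programming. Every multiple of $w$ is feasible, so the solution $\hat w$ has hinge loss at most $2e(\mu)$. Following Kalai et al. [2008], draw $b$ uniformly from $[-1,1]$ and predict $\operatorname{sgn}(\langle\hat w,x\rangle-b)$. An example with margin $t$ is misclassified with probability at most $(1-t)_+/2$. The best threshold therefore has error at most $e(\mu)$, and it can be found by sorting.

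For hardness, let $\mu$ have masses $\mu_j$ at points $t_j$. Linear programming duality gives
$$\max\Big\{\sum_j\nu_j:\ 0\le\nu_j\le\mu_j,\ \sum_j\nu_jt_j=0\Big\}=\min_s\sum_j\mu_j(1-st_j)_+=2e(\mu).$$
Hence $\mu$ is a rational mixture of at most two components, where the first has weight $2e(\mu)$ and mean zero.

Draw a component, a margin $t_0$ from that component, and an independent uniform label $y\in\{\pm1\}$. Let $t=yt_0$, let $\omega$ record the component and the label, and take $P=Q=1$. Apply Lemma 3 with $r=1$ and accuracy $\epsilon'$. A satisfiable formula gives a vector with margin distribution $\mu$.

On the first component, both labels have conditional mean zero and the same conditional variance. For every rule, $Z$ is therefore independent of $y$ on this component. Any function of $Z$ thus has error at least $e(\mu)$.

A Boolean function of $q$ halfspaces is a function of $W^\top x$ that is constant on at most $2^q$ convex cells. For an unsatisfiable formula, Eqn. (8) shows that its error is at least $e(\mu)-(2^q+1)\epsilon'$. Taking $\epsilon'<\epsilon/(2^q+1)$ completes the proof. ∎

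## E Proof of Theorem 5

If $\ell$ is minimized at $0$, then $w=0$ is optimal. If $\ell$ is convex, apply the ellipsoid method on the ball $\lambda\|w\|^2\le\ell(0)+1$.

Assume now that neither holds. We construct a finitely supported splitting with $P,Q>0$ and
$$\operatorname{val}(\mathcal S)>E\,\ell(t)+P+Q.\tag{12}$$
By Lemma 1(c), this gap survives a small rational perturbation. Lemmas 3 and 4 then give the theorem. Most of the mass will fix the scale of the classifier, and the rest will lie where the loss is not convex.

*Fixing the scale.* For small $\alpha>0$, the function $\phi(s)=\ell(s)+\alpha s^2$ has minimum below $\ell(0)$. This minimum is concave in $\alpha$, and $s^2$ is a supergradient for every minimizer $s$. Choose $\alpha$ at a point of differentiability. Then some $s_0\ne0$ is a minimizer, and all minimizers lie in $\{\pm s_0\}$.

*Using non-convexity.* For small $\kappa>0$, the function $\psi(s)=\ell(s)+\kappa s^2$ is not convex. Let $\psi^{**}$ be its convex envelope, and choose $m_0$ with $\psi(m_0)>\psi^{**}(m_0)$. Since $\psi$ grows superlinearly, there are laws $\mu_\pm$, each on at most two points, with means $\pm m_0$ and $E_{\mu_\pm}\psi=\psi^{**}(\pm m_0)$. Denote their variances by $\sigma_\pm^2$, and note that $\sigma_+>0$. Define
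$$f_0(m)=\psi^{**}(m)-\kappa m^2,\qquad f(m)=\min_{\sigma\ge0}\big\{E\,\ell(m+\sigma g)+\kappa\sigma^2\big\}.$$

The function $f$ is continuous and nonnegative, and Jensen's inequality gives $f\ge f_0$. Moreover, $f(m_0)>f_0(m_0)$. Indeed, if $L$ is a supporting line of $\psi^{**}$ at $m_0$, then $\psi-L$ is nonnegative and is positive near $m_0$. Hence $E(\psi-L)(m_0+\sigma g)>0$ for every $\sigma\ge0$.

*The splitting.* With probability $1-\rho$, let $t=s_0$. With probability $\rho/2$ each, draw $t$ from $\mu_+$ or $\mu_-$. Let $\omega$ record which of the three cases occurs, and set
$$P=(1-\rho)\alpha s_0^2,\qquad Q=\rho\kappa(\sigma_+^2+\sigma_-^2)/2.$$
Put $D_0=\frac12\big(f_0(m_0)+f_0(-m_0)\big)$ and $D(A)=\frac12\big(f(Am_0)+f(-Am_0)\big)$. Then
$$E\,\ell(t)+P+Q=(1-\rho)\phi(s_0)+\rho D_0,$$
$$\operatorname{val}(\mathcal S)\ge\inf_A\big\{(1-\rho)\phi(As_0)+\rho D(A)\big\}.$$

Since $D(\pm1)>D_0$, there is $c_1>0$ such that $D(A)\ge D_0+c_1$ on an open neighborhood of $\{\pm1\}$. Outside that neighborhood, $D(A)\ge0$ and $\phi(As_0)\ge\phi(s_0)+c_2$ for some $c_2>0$. Neither constant depends on $\rho$. The gap in Eqn. (12) is therefore at least
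$$\min\{\rho c_1,\ (1-\rho)c_2-\rho D_0\},$$
which is positive for small $\rho>0$. ∎
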